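# A One-Pass Spectral Filter and its Application to Mean Estimation: Moments Beyond the Fourth Do Not Save Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far higher moments can make up for limited memory in high-confidence mean estimation. Suppose that $n$ vectors in $\mathbb R^d$ have bounded $p$-th moments in every direction, $p\ge2$. They are read once with $s$ bits of memory, where $s$ is at least near-linear in $d$. Up to logarithmic factors, and whenever it is below one, the smallest error attainable with probability $1-\delta$ is
$$\sqrt{\frac{d+\ln(1/\delta)}{n}}+\left[\Big(\frac{d^2}{s}\Big)^{1/3}\frac{\ln(1/\delta)}{n}\right]^{1-1/\min\{p,4\}}.$$
Thus additional moments help up to the fourth and no further. The estimator runs in polynomial time and allows martingale dependence. It rests on an online filter that controls the spectral norm of the accepted samples without storing them. The lower bound holds for independent samples and algorithms with unlimited running time.

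## 1. Introduction

Estimating a mean with high confidence from heavy-tailed data is a basic step in statistical learning and stochastic optimization. Write $L=\ln(1/\delta)$. When the covariance is at most the identity, the optimal error is the sub-Gaussian rate $\sqrt{(d+L)/n}$ (Lugosi and Mendelson, 2019). It is attainable in polynomial time (Hopkins, 2020; Depersin and Lecué, 2022). These estimators store either the sample or about $L$ block averages.

Tsai et al. (2022) studied the problem with $O(d)$ memory, where the standard method is to clip each sample by its norm. Das et al. (2024) obtained an error of essentially $\sqrt{(d+\sqrt d\,L)/n}$ for clipped stochastic gradient descent. Catoni and Giulini (2018) showed that under higher moments the excess error of norm clipping is of lower order in $n$. With $p$ moments, clipping at radius $\tau$ adds a bias $(\sqrt d/\tau)^{p-1}$ and a deviation $\tau L/n$, which gives
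$$\sqrt{(d+L)/n}+\big(\sqrt d\,L/n\big)^{1-1/p}.\tag{1}$$
This bound improves with every additional moment. It leaves open what the optimal rate is, whether enough moments remove the need for memory, and whether an efficient algorithm can be optimal.

We answer these questions for every $p\ge2$. The factor $\sqrt d$ in (1) can be replaced by $(d^2/s)^{1/3}$ as long as $p\le4$. Beyond four moments the optimal rate stops improving.

Our estimator removes samples until the second-moment matrix is small, a standard principle in robust statistics (see Diakonikolas, Kane and Pensia, 2020). The streaming filter of Diakonikolas et al. (2022) sketches powers of this matrix using fresh samples. At confidence $e^{-L}$ we instead need to control the very samples that enter the average. We do so with powers of the triangular part of their Gram matrix, which can be applied to a vector in a single pass. Such powers were used by Kong and Valiant (2017) to estimate spectral moments. One-pass spectral guarantees under an eigengap were obtained by Price and Xun (2024). A PAC-Bayesian argument for martingales then turns our spectral bound into an error bound.

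Memory lower bounds are known for linear prediction (Dagan et al., 2019), planted structures (Garg et al., 2026), and Gaussian means under expected squared error (Wu et al., 2026). Here we have to show that an exponentially rare failure is not too rare. We prove that, with probability above $e^{-L}$, a few outliers make a shifted Gaussian stream look centered to any algorithm with small memory.

Section 2 states the results, Section 3 describes the remaining gaps, and Section 4 concludes. All proofs are in the appendix.

## 2. Main Results

We first present the filter, then apply it to mean estimation, and finally give a matching lower bound. Throughout, $\ell=\lceil\log_2(2nd)\rceil$, and $\|\cdot\|$ is the Euclidean or spectral norm. The letters $C,c$ denote positive absolute constants that may change from line to line.

### 2.1 A One-Pass Spectral Filter

Let $x_1,\dots,x_n\in\mathbb R^d$ be adapted to a filtration $(\mathcal F_i)$. Suppose that, for known $\pi\in(0,1]$ and $\nu>0$,
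$$\|x_i\|\le1,\qquad \mathbb P(x_i\ne0\mid\mathcal F_{i-1})\le\pi,\qquad \big\|\mathbb E[x_ix_i^\top\mid\mathcal F_{i-1}]\big\|\le\nu .$$
On seeing $x_i$, the filter must accept it ($A_i=1$) or reject it ($A_i=0$). Its random bits are independent of $\mathcal F_n$. We write $\mathbb E_{i-1}$ and $\mathbb P_{i-1}$ for conditioning on $\mathcal F_{i-1}$ and all the random bits.

Fix $1\le L\le n\pi$ and an integer budget $1\le m\le d^2$. For a large integer constant $C_0$, set
$$g_0=\Big\lceil\sqrt{mL/(n\pi)}\Big\rceil,\qquad g=C_0\ell g_0,\qquad q=C_0\ell\lceil m/g_0\rceil,\qquad \kappa=\nu+\pi/q .$$
Let $h$ be the smallest integer with $h!\ge4\sqrt n$, and let $t$ be the largest power of two not exceeding $\min\{n,q/\pi\}$. Pad the stream with zeros to a multiple of $t$. A *window* is a dyadic interval of time of length at most $t$. There are at most $4n$ windows, and each time lies in at most $\ell$ of them.

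Each window independently draws a matrix $\Phi\in\{\pm1/(2\sqrt q)\}^{q\times d}$ with $8q$-wise independent uniform signs, stored as a seed of $O(q\ell)$ bits. It keeps matrices $W^1,\dots,W^h\in\mathbb R^{q\times g}$, initially zero, and a number $\Psi$, initially $n$. These are discarded when the window ends. At time $i$:

1. Every window containing $i$ computes $z=\Phi x_i$, the vectors $y^k=(W^k)^\top z$ for $1\le k\le h$, and $\sigma=\sum_{k=1}^h\|y^k\|^2$.
2. Let $u_i$ be the sum of $\sigma/\Psi$ over these windows. Accept $x_i$ if and only if $u_i\le\ell n\kappa/L$.
3. If $x_i$ is accepted, each of these windows draws a fresh uniform $y^0\in\{\pm g^{-1/2}\}^g$. It adds $z(y^{k-1})^\top$ to $W^k$ for every $k$, and adds $\sigma$ to $\Psi$.

**Theorem 1 (Spectral filter).** *The filter stores $O(m\ell^4)$ numbers. With probability at least $1-3e^{-L}$,*
$$\sum_{i=1}^n\mathbb P_{i-1}(A_i=0)\le CL
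\quad\text{and}\quad
\Big\|\sum_{i=1}^nA_ix_ix_i^\top\Big\|\le C\ell^3\Big(1+n\nu+\frac{n\pi}{m}+\sqrt{\frac{n\pi L}{m}}\Big).$$

### 2.2 Application to Mean Estimation

For $p\ge2$ and an integer $1\le r\le d$, let $\mathcal P(p,r)$ be the set of laws on $\mathbb R^d$ with
$$\sup_{\|v\|=1}\mathbb E|\langle v,X\rangle|^p\le1,\qquad \mathbb E\|X\|^p\le r^{p/2}.$$
The parameter $r$ is an effective dimension. For $r=d$ the second condition follows from the first by Minkowski's inequality.

Let $\bar p=\min\{p,4\}$. Given $L\ge1$ and an integer $d\le m\le d^2$, put
$$\eta=\max\{1,r^2/m\}^{1/3}\,\frac Ln,\qquad \bar\eta=\max\{\eta,r/n\}.$$
If $\bar\eta>1$, the estimator returns zero. Otherwise, let $j^*$ be the largest integer with $2^{j^*\bar p}\le1/\bar\eta$, and let $\tau_j=2^j\sqrt r$. Shell $0$ is the ball of radius $\tau_0$. For $1\le j\le j^*$, shell $j$ is $\{\tau_{j-1}<\|x\|\le\tau_j\}$.

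For each shell we run an independent filter on $X_i\mathbf 1\{X_i\in\text{shell }j\}/\tau_j$, with $\pi_j=\min\{1,16\cdot2^{-j\bar p}\}$ and $\nu_j=\tau_j^{-2}$. Set $Y_i=X_i$ if $X_i$ lies in a shell whose filter accepts it, and $Y_i=0$ otherwise. The estimate is $\hat\mu=\frac1n\sum_iY_i$. Rounding of the inputs is specified in the proof.

**Theorem 2 (Upper bound).** *Suppose that the law of $X_i$ given $\mathcal F_{i-1}$ lies in $\mathcal P(p,r)$ for every $i$, and let $\mu=\frac1n\sum_i\mathbb E[X_i\mid\mathcal F_{i-1}]$. The estimator uses $O(m\ell^7)$ bits, including random seeds, and time polynomial in $d$ and $\ell$ per sample. With probability at least $1-5\ell e^{-L}$,*
$$\|\hat\mu-\mu\|\le C\sqrt{\frac rn}+C\ell^2\Big(\sqrt{\frac Ln}+\eta^{1-1/\bar p}\Big).$$

**Remarks.** In the original units, the last term of Theorem 1 is $\sqrt{nL\,\pi_j\tau_j^4/m}$. The quantity $\pi_j\tau_j^4$ bounds the contribution of shell $j$ to $\mathbb E\|X\|^4$. The outermost shell dominates when $p<4$, and the innermost one dominates when $p>4$. This is the source of the transition at four.

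Suppose that only centered moments are bounded, and that a point $\theta$ within distance $\rho\ge1$ of $\mu$ is known. Then $(X-\theta)/(2\rho)$ has law in $\mathcal P(p,r)$, and running the estimator to accuracy $1/4$ halves $\rho$. Hence $O(\log\rho)$ preliminary runs reduce this case to ours.

### 2.3 A Matching Lower Bound

A *one-pass algorithm with $s$ bits* has at most $2^s$ states at each time. Its next state is an arbitrary measurable function of the time, the current state, the current sample, and a read-only random tape. The tape is not charged to memory. The output is a function of the last state and the tape.

**Theorem 3 (Lower bound).** *Let $p\ge2$, $s\ge r$ and $L\ge3$. For every one-pass algorithm with $s$ bits there is a law in $\mathcal P(p,r)$ such that, on $n$ independent samples and with probability greater than $e^{-L}$,*
$$\|\hat\mu-\mu\|\ge c_p\min\left\{1,\ \sqrt{\frac{r+L}{n}}+\Big[\Big(\frac{r^2}{s}\Big)^{1/3}\frac{L}{n\ell}\Big]^{1-1/\bar p}\right\},$$
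*where $c_p>0$ depends only on $p$.*

Apply Theorem 2 with $L+\ln(5\ell)$ in place of $L$ and with the largest $m$ that fits in memory. Together with Theorem 3 this gives the rate.

**Corollary 4.** *Fix $p\ge2$. For $s\ge Cd\ell^7$ and $L=\ln(1/\delta)\ge3$, the minimax error over $\mathcal P(p,r)$ at confidence $1-\delta$ is, up to powers of $\ell$,*
$$\min\left\{1,\ \sqrt{\frac{r+L}{n}}+\Big[\Big(\frac{r^2}{s}\Big)^{1/3}\frac Ln\Big]^{1-1/\min\{p,4\}}\right\}.$$
*It is attained in polynomial time.*

In particular, for every $p\ge4$ and $n\ge r+L$, the rate is sub-Gaussian up to logarithms exactly when $ns\gtrsim r^2L^3/(r+L)^2$. The table gives the sample size at which the sub-Gaussian term takes over when $r=L=d$ and memory is near-linear.

| Moments | Norm clipping bound (1) | Optimal |
|---|---|---|
| $p=3$ | $d^{3}$ | $d^{7/3}$ |
| $p=4$ | $d^{5/2}$ | $d^{2}$ |
| $p>4$ | $d^{2+1/(p-2)}$ | $d^{2}$ |

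## 3. Towards Exact Rates

Our bounds match up to logarithmic factors only. The term $\sqrt{r/n}$ in Theorem 2 carries no logarithm, but $\sqrt{L/n}$ does. One cause is Lemma 5 below, which certifies a spectral norm only within a factor $O(h^2)$. A constant-factor rate would require a sharper certificate or a different filter.

The estimator also needs to know $n$, $\delta$, $p$, $r$ and the scale of the data. The samples may depend on their past in any way that respects the moment bounds, but they may not depend on the filter's random bits.

## 4. Discussion

With unlimited memory, two moments already give the sub-Gaussian rate. With limited memory, the rate keeps improving until the fourth moment and then stops. For $p>4$ the hard distribution is a Gaussian with rare outliers. Stronger moment assumptions make the outliers polynomially rarer, which changes the exponent of the failure probability by only a constant factor. Neither polynomial running time nor martingale dependence changes the rate by more than logarithmic factors. Natural next questions are tails lighter than every polynomial, and norms other than the Euclidean one.

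## Appendix A. Proofs

### A.1 Proof of Theorem 1

We use two lemmas. The first is a Landau–Kolmogorov inequality for semigroups, in the spirit of Kallman and Rota (1970).

**Lemma 5.** *Let $\|z_i\|\le1$ for all $i$, and let $T_{ij}=\langle z_i,z_j\rangle\mathbf 1\{j<i\}$. If $h\ge2$ and $\|T^h\|\le h!$, then $\|\sum_iz_iz_i^\top\|\le14h^2$.*

**Proof.** The Gram matrix is positive semidefinite and its diagonal entries are at most one, so $T+T^\top\succeq-I$. Differentiating $\|e^{-aT}v\|^2$ in $a$ gives $\|e^{-aT}\|\le e^{a/2}$ for $a\ge0$.

Let $F(a)=\sum_{k<h}(-aT)^k/k!$. For $a\in[0,1]$, Taylor's formula with integral remainder gives
$$\|F(a)\|\le\sqrt e+\sqrt e\,\|T^h\|/h!\le2\sqrt e .$$
Markov's inequality for polynomials states that $|f'(0)|\le2k^2\max_{[0,1]}|f|$ when $f$ has degree at most $k$. Applying it to $v^\top F(a)w$ for unit vectors $v,w$ gives $\|T\|\le4\sqrt e(h-1)^2$. Hence the Gram matrix has norm at most $1+2\|T\|\le14h^2$. It has the same norm as $\sum_iz_iz_i^\top$. ∎

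The second lemma is a standard use of limited independence (compare Clarkson and Woodruff, 2009).

**Lemma 6.** *For $\Phi$ as in Section 2.1, a fixed unit vector $v$, and a fixed $\Sigma\succeq0$,*
$$\mathbb P\big(\|\Phi v\|\notin[\tfrac14,1]\big)\le Ce^{-cq},\qquad
\mathbb P\big(\|\Phi\Sigma\Phi^\top\|>C(\|\Sigma\|+\operatorname{tr}\Sigma/q)\big)\le e^{-q}.$$

**Proof.** For independent signs $\epsilon$, a symmetric matrix $B$, and even $k$, the Hanson–Wright inequality gives
$$\|\epsilon^\top B\epsilon-\operatorname{tr}B\|_{L^k}\le C\big(\sqrt k\|B\|_F+k\|B\|\big)$$
(see Diakonikolas, Kane and Nelson, 2010). The left side is unchanged for $2k$-wise independent signs.

The form $4\|\Phi v\|^2$ has $B=I_q\otimes vv^\top/q$. Take $k$ to be a small multiple of $q$. By Markov's inequality, the form is within $3/4$ of one except with probability $Ce^{-cq}$.

For a unit $w\in\mathbb R^q$, the form $4w^\top\Phi\Sigma\Phi^\top w$ has $B=ww^\top\otimes\Sigma/q$. Take $k=4q$ and use $\|\Sigma\|_F^2\le\|\Sigma\|\operatorname{tr}\Sigma$. The form exceeds $C(\|\Sigma\|+\operatorname{tr}\Sigma/q)$ with probability at most $e^{-4q}$. A union bound over a $1/4$-net of size $9^q$ finishes the proof. ∎

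We also use two elementary facts. First, for adapted $\zeta_i\in[0,1]$, the bound $e^\zeta\le1+2\zeta$ and Markov's inequality give
$$\sum_i\zeta_i\le2\sum_i\mathbb E_{i-1}\zeta_i+L\quad\text{with probability at least }1-e^{-L}.\tag{2}$$

Second, suppose that the windows fail independently, each with probability at most $Cne^{-cw}$, where $w\ge C_0\ell$. For large $C_0$, at least $k$ of them fail with probability at most $(4Cn^2e^{-cw})^k\le e^{-cwk/2}$. Thus, for every $B>0$,
$$\text{at most }CB/w\text{ windows fail, with probability at least }1-e^{-B}.\tag{3}$$

**Proof of Theorem 1.** Since $g_0\le m$, we have $qg=O(m\ell^2)$. At most $\ell$ windows are active at a time and $h=O(\ell)$, which gives the memory bound. We now count three kinds of bad windows.

*Irregular windows.* Let $\Sigma_i=\mathbb E[x_ix_i^\top\mid\mathcal F_{i-1}]$, so that $\operatorname{tr}\Sigma_i\le\pi$. Call a window *regular* if $\|\Phi x_i\|\le1$ and $\|\Phi\Sigma_i\Phi^\top\|\le C\kappa$ at all its times $i$. Condition on $\mathcal F_n$. By Lemma 6 and (3), with probability at least $1-e^{-L}$ at most $CL/q$ windows are irregular.

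*Rejections and heavy windows.* In a regular window, an accepted sample changes $\|W^k\|_F^2$ by
$$2\langle y^k,y^{k-1}\rangle+\|z\|^2\|y^{k-1}\|^2\le\|y^k\|^2+2\|y^{k-1}\|^2 .$$
The sum over $k$ is at most $2+3\sigma$. Hence $\sum_k\|W^k\|_F^2\le3\Psi$ throughout the window, and
$$\mathbb E_{i-1}\sigma\le\|\Phi\Sigma_i\Phi^\top\|\sum_k\|W^k\|_F^2\le C\kappa\Psi .$$
These inequalities hold pathwise, so regularity need not be known at time $i$.

Put $\zeta_i=\min\{1,Lu_i/(\ell n\kappa)\}$. If all windows containing $i$ are regular, then $\mathbb E_{i-1}\zeta_i\le CL/n$. In every case $\mathbb E_{i-1}\zeta_i\le\pi$, because $x_i=0$ forces $u_i=0$. The times in one irregular window therefore contribute at most $t\pi\le q$. Together with (2), we get, with probability at least $1-2e^{-L}$,
$$\sum_i\mathbb E_{i-1}\zeta_i\le CL,\qquad\sum_i\zeta_i\le CL.\tag{4}$$
A rejection forces $\zeta_i=1$. This proves the first claim and shows that at most $CL$ samples are rejected.

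Call a window *heavy* if the sum of $\sigma/\Psi$ over its accepted samples exceeds one. By (4), the number of heavy windows is at most $\sum_iA_iu_i\le C\ell n\kappa$. A window that is not heavy ends with $\Psi\le en$.

*Blind windows.* Regard the vectors $y^0$ as drawn in advance for every window and time. Condition on $\mathcal F_n$ and fix a set $E$ of at most $CL$ times. For a given window, define:

- $\mathbf X$, the matrix whose columns are its samples at times outside $E$;
- $T$, the strictly lower triangular part of $(\Phi\mathbf X)^\top\Phi\mathbf X$;
- $\Xi$, the matrix whose rows are the corresponding vectors $y^0$.

Call the window *blind for $E$* if
$$\|\Phi\mathbf X\|<\tfrac14\|\mathbf X\|\qquad\text{or}\qquad\|T^h\Xi\|_F<\tfrac12\|T^h\|.$$
Apply Lemma 6 to $\Phi$ and a top left singular vector of $\mathbf X$. Then, given $\Phi$, apply it to $\Xi^\top/2$ and a top right singular vector of $T^h$. It follows that a window is blind with probability at most $Ce^{-c\min\{q,g\}}$.

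For fixed $E$, these events are independent across windows. There are at most $e^{C\ell L}$ choices of $E$. By (3) and a union bound, with probability at least $1-e^{-L}$, every such $E$ has at most $C\ell L(1/q+1/g)$ blind windows. On the event (4), this covers the set of times actually rejected, which we use as $E$ from now on.

*Conclusion.* Call a window *good* if it is regular, not heavy and not blind. On accepted samples the updates give $y_i^k=\sum_{j<i}\langle z_i,z_j\rangle y_j^{k-1}$, so the vectors $y_i^h$ are the rows of $T^h\Xi$. In a good window,
$$\|T^h\|\le2\|T^h\Xi\|_F\le2\sqrt{en}\le h! .$$
Lemma 5 then gives $\|\mathbf X\|^2\le16\cdot14h^2$. The same bound is trivial for a window of length one.

Start from the windows of length $t$, and repeatedly halve any window that is not good and has length above one. Each split adds one part. Since $\lceil n/t\rceil\le3+2n\pi/q$ and $L\le n\pi$, the final partition has at most
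$$C\ell\,(1+n\nu+n\pi/q+L/g)$$
parts. Each contributes $O(\ell^2)$ to the spectral norm. Finally, $n\pi/q\le n\pi/m+\sqrt{n\pi L/m}$ and $L/g\le\sqrt{n\pi L/m}$. ∎

### A.2 Proof of Theorem 2

The next lemma uses the PAC-Bayesian argument for martingales of Seldin et al. (2012), with the Gaussian posteriors of Catoni and Giulini (2018) and the supermartingale of Bercu and Touati (2008). See Chugg et al. (2023) for related vector bounds.

**Lemma 7.** *For bounded adapted $Y_i$, let $N=\sum_i(Y_i-\mathbb E_{i-1}Y_i)$ and $S=\sum_i(Y_iY_i^\top+\mathbb E_{i-1}Y_iY_i^\top)$. Fix $a,b>0$. Outside an event of probability $e^{-L}$, the bounds $\|S\|\le a$ and $\operatorname{tr}S\le b$ imply $\|N\|\le\sqrt b+\sqrt{2aL}$.*

**Proof.** The inequality $e^{y-y^2/2}\le1+y+y^2/2$ gives $\mathbb Ee^{\phi(w)}\le1$ for every $w$, where $\phi(w)=\langle w,N\rangle-w^\top Sw/2$. Let $\rho_0=\mathcal N(0,\gamma^2I)$. By Fubini's theorem and Markov's inequality, $\ln\int e^\phi d\rho_0\le L$ with probability at least $1-e^{-L}$.

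On this event, apply the change of measure inequality $\int\phi\,d\rho\le KL(\rho\|\rho_0)+\ln\int e^\phi d\rho_0$ to $\rho=\mathcal N(\beta v,\gamma^2I)$. For every unit vector $v$,
$$\beta\langle v,N\rangle\le\frac{\beta^2}2\|S\|+\frac{\gamma^2}2\operatorname{tr}S+\frac{\beta^2}{2\gamma^2}+L .$$
Take $\beta=\sqrt{2L/a}$ and $\gamma^2=\beta/\sqrt b$. ∎

**Proof of Theorem 2.** We may assume $p=\bar p$, since $\mathcal P(p,r)\subseteq\mathcal P(\bar p,r)$. We may also assume $\bar\eta\le1$ and $n\ge2$, since $\|\mu\|\le1$.

*Precision.* Replace $X_i$ by $X_i/2$ with each coordinate rounded toward zero to a multiple of $1/(nd)$, and double the output. This preserves the assumptions and adds at most $2/n$ to the error. Round the acceptance thresholds up to powers of two, which affects only constants.

Each entry of $W^k$ is now a fixed scalar times an integer of size $(2nd)^{O(h)}$, and $\Psi$ is a rational with $O(\ell^2)$ bits. So the filters run exactly, in polynomial time, with $O(\ell^2)$ bits per number. There are at most $\ell$ filters, and the running sum takes $O(d\ell)$ bits. The total is $O(m\ell^7)$ bits.

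*Second moments.* By Markov's inequality, shell $j$ has conditional probability at most $\pi_j$. Also $\pi_j\ge\bar\eta\ge L/n$, so Theorem 1 applies to every shell. For $j\le j^*$,
$$\tau_j^2\le\frac r{\bar\eta}\le n,\qquad \tau_j^2n\nu_j=n,\qquad \frac{\tau_j^2n\pi_j}m\le16n,$$
and, since $2^j\le\eta^{-1/p}$ and $p\le4$,
$$\tau_j^2\sqrt{\frac{n\pi_jL}m}\le4\cdot2^{j(2-p/2)}\sqrt{\frac{nLr^2}m}\le4\eta^{1/2-2/p}\cdot\frac{n^2}L\eta^{3/2}.$$
Sum Theorem 1 over the shells and use $\mathbb E_{i-1}Y_iY_i^\top\preceq I$. This gives
$$\|S\|\le a:=C\ell^4\Big(n+\frac{n^2}L\,\eta^{2-2/p}\Big).$$
Applying (2) to $\|Y_i\|^2/\tau_{j^*}^2$ gives $\operatorname{tr}S\le b:=3nr+nL$. By Lemma 7,
$$\frac{\|N\|}n\le C\sqrt{\frac rn}+C\ell^2\Big(\sqrt{\frac Ln}+\eta^{1-1/p}\Big).$$

*Bias.* The sample $X_i$ lies outside all shells with conditional probability at most $2^{-j^*p}\le16\bar\eta$. Let $\omega_i$ be the conditional probability that a filter rejects it. Theorem 1 gives $\sum_i\omega_i\le C\ell L$. Applying Hölder's inequality in each direction,
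$$\Big\|\mu-\frac1n\sum_i\mathbb E_{i-1}Y_i\Big\|\le(16\bar\eta)^{1-1/p}+\frac1n\sum_i\sqrt{\omega_i}\le C\Big(\eta^{1-1/p}+\sqrt{\frac rn}+\sqrt{\frac{\ell L}n}\Big).$$
Adding the last two displays proves the error bound. The total failure probability is at most $(3\ell+2)e^{-L}$. ∎

### A.3 Proof of Theorem 3

We work in the first $r$ coordinates and write $\gamma=\mathcal N(0,I_r)$. Subscripts on a law denote its marginals and conditionals. We use two published inequalities.

**Transport inequality** (Talagrand, 1996). Any law $R$ can be coupled with $\mathcal N(0,\theta I)$ so that the expected squared distance is at most $2\theta\,KL(R\|\mathcal N(0,\theta I))$.

**Entropic Brascamp–Lieb inequality** (Carlen and Cordero-Erausquin, 2009; see Lehec, 2013, for subspaces). Let $Q$ be the law of an $r\times b$ standard Gaussian matrix $Z$. Let $v_k$ be unit vectors and $t_k\ge0$, with $\sum_kt_kv_kv_k^\top\preceq I$. Then every law $R$ of $Z$ satisfies
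$$\sum_kt_k\,KL(R_{Zv_k}\|\gamma)\le KL(R\|Q).\tag{5}$$
The usual statement has $\sum_kt_kv_kv_k^\top=I$. Ours follows by adding rank-one terms.

If $\langle v_1,v_2\rangle=\rho\in(-1,1)$, then $v_1v_1^\top/(1+\rho^2)+v_2v_2^\top/2\preceq I$. Hence (5) and the chain rule give
$$KL(R_B\|\Gamma_B)\le2\,\mathbb E_RKL(R_{B|A}\|\Gamma_{B|A})+2\rho^2KL(R_A\|\Gamma_A).\tag{6}$$
By an affine change of variables, this holds for any Gaussian law $\Gamma$ of a pair $(A,B)$ whose coordinate pairs are independent with correlation $\rho$.

The next lemma says that a small memory hardly notices a hidden direction. Its proof uses the Gaussian coupling of feedback coding (Schalkwijk and Kailath, 1966) and a Markovian projection (compare Gyöngy, 1986).

**Lemma 8.** *Let $M_0$ be fixed, and let $M_j=f_j(M_{j-1},Z_j)$ take finitely many values for $1\le j\le b$. Let $c_1,\dots,c_b$ be nonzero. Put $\theta_j=\sum_{i\le j}c_i^2$ and $U_j=\sum_{i\le j}c_iZ_i$, and assume $\theta_b\le1/2$. Consider two laws:*

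- *Under $Q$, the $Z_j$ are independent with law $\gamma$.*
- *Under $P$, first $V\sim\gamma$, and given $V$ the $Z_j\sim\mathcal N(c_jV,(1-c_j^2)I)$ are independent.*

*Let $I_j$ be the mutual information between $U_j$ and $M_j$ under $Q$. Then*
$$KL(Q_{M_b}\otimes\gamma\,\|\,P_{M_b,V})\le5\theta_bI_b+4\sum_{j=1}^bc_j^2\theta_{j-1}I_{j-1}.$$

**Proof.** We construct two auxiliary laws of $(Z,V)$. In both, $Z\sim Q$, and $G\sim\gamma$ is independent of everything else.

Under $\Gamma$, let $V=U_b+\sqrt{1-\theta_b}\,G$. Then $V\sim\gamma$ and $\Gamma_{Z_j|V}=P_{Z_j|V}$.

To define $R$, apply the transport inequality conditionally on $M_b$. It gives $U'\sim\mathcal N(0,\theta_bI)$, independent of $M_b$, with $\mathbb E\|U'-U_b\|^2\le2\theta_bI_b$. Under $R$, let $V=U'+\sqrt{1-\theta_b}\,G$. Then $R_{M_b,V}=Q_{M_b}\otimes\gamma$. By convexity,
$$D:=KL(R\|\Gamma)\le\frac{\mathbb E\|U'-U_b\|^2}{2(1-\theta_b)}\le2\theta_bI_b .$$

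Data processing and the chain rule, applied once at each step, give
$$KL(R_{M_b,V}\|P_{M_b,V})\le\sum_{j=1}^b\mathbb E_RKL(R_{Z_j|M_{j-1},V}\|\Gamma_{Z_j|V}).\tag{7}$$
Let $D_j=\mathbb E_RKL(R_{Z_j|Z_{<j},V}\|\Gamma_{Z_j|Z_{<j},V})$, so that $\sum_jD_j=D$. The first summand in (7) equals $D_1$.

Fix $j\ge2$ and write $U=U_{j-1}$ and $M=M_{j-1}$. Under $\Gamma$, given $V$, the pair $(U,Z_j)$ is Gaussian with squared correlation
$$\rho^2=\frac{\theta_{j-1}c_j^2}{(1-\theta_{j-1})(1-c_j^2)}\le2\theta_{j-1}c_j^2 .$$
Apply (6) to $R_{U,Z_j|M,V}$ and $\Gamma_{U,Z_j|V}$. The $j$-th summand in (7) is at most
$$2\,\mathbb E_RKL(R_{Z_j|U,M,V}\|\Gamma_{Z_j|U,V})+4\theta_{j-1}c_j^2\,\mathbb E_RKL(R_{U|M,V}\|\Gamma_{U|V}).$$

The first expectation is at most $D_j$ by convexity. Indeed, $(U,M)$ is a function of $Z_{<j}$, and $\Gamma_{Z_j|Z_{<j},V}=\Gamma_{Z_j|U,V}$.

For the second, note that $M$ and $V$ are independent given $U$ under $\Gamma$, and that $(U,M)$ has the same law under $R$, $\Gamma$ and $Q$. Writing $H$ for Shannon entropy, the second expectation therefore equals
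$$KL(R_{U,M,V}\|\Gamma_{U,M,V})+H_R(M\mid V)-H_Q(M\mid U)\le D+I_{j-1}.$$

Now sum over $j$ and use $4\sum_j\theta_{j-1}c_j^2\le2\theta_b^2\le1/2$. The right side of (7) is at most $\frac52D+4\sum_jc_j^2\theta_{j-1}I_{j-1}$. ∎

**Proof of Theorem 3.** Let $C_p=4+\sqrt p$. The class contains the laws of $Z/C_p$ with $Z\sim\mathcal N(\theta,I_r)$ and $\|\theta\|\le1$. The classical Fano and two-point bounds for this family give the lower bound $c_p\min\{1,\sqrt{(r+L)/n}\}$ for every estimator. Put
$$K=\frac{r^2}s\le r,\qquad L'=\min\Big\{\frac L{500p\ell},\frac n{K^{1/3}}\Big\},\qquad \eta=\frac{K^{1/3}L'}n\le1,\qquad\Delta=\eta^{1-1/\bar p}.$$
It remains to prove a lower bound $c_p\Delta$ when $\Delta^2>32(r+L)/n$.

*Parameters.* Let $\pi=\eta$ if $p\le4$, and $\pi=1$ otherwise. Set
$$\alpha=(\eta/\pi)^{3/4}\le1,\qquad k=\lceil n\pi/L'\rceil,\qquad\lambda=\alpha^2k .$$
Then $\Delta=\pi^{1-1/p}\alpha$, so $\pi\alpha^2\ge\Delta^2>32(r+L)/n$. This gives $n\pi/L'\ge32$, $\lambda\ge32$ and $\lambda L'\ge32r$. Since $k\le2n\pi/L'=2K^{1/3}\pi/\eta$, we also have $\lambda^2k=\alpha^4k^3\le8K$. Consequently,
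$$\lambda k\le r/4,\qquad n\pi\lambda^2/K\le8L',\qquad\lambda r/K\le L',\qquad L'\ge1,\qquad k\le n.\tag{8}$$

*The hard laws.* Draw $V\sim\gamma$ once. Each sample is generated independently as follows.

- Draw an amplitude $a$, equal to $\alpha(1-k)$ with probability $k^{-p}$ and to $\alpha$ otherwise.
- Put $c=a/\sqrt r$ and draw $Z\sim\mathcal N(cV,(1-c^2)I)$.
- Output $X=\pi^{-1/p}Z/C_p$ with probability $\pi$, and $X=0$ otherwise.

Call the resulting joint law $P$. We have $\mathbb E|a|^p\le2$ and $\mathbb Ea\ge\alpha/2$. If $\|V\|\le2\sqrt r$, every unit projection of $Z$ has $L^p$ norm at most $C_p$, so the law of $X$ given $V$ lies in $\mathcal P(p,r)$. Its mean is $\mu_V=\Delta'V/\sqrt r$ for a constant $\Delta'\ge\Delta/(2C_p)$.

The null law $Q$ is defined in the same way, but with $Z\sim\gamma$. We will show that
$$KL(Q_{\hat\mu}\otimes\gamma\,\|\,P_{\hat\mu,V})\le L/4.\tag{9}$$
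Condition on the random tape and on the positions of the $N$ nonzero samples. These have the same law under $P$ and $Q$, and $\mathbb EN=n\pi$. The algorithm becomes a deterministic recursion on $Z_1,\dots,Z_N$ with at most $2^s$ states per step.

*Cancelling the mean.* Divide these samples into blocks of length $k$, completing the last block with ignored samples. Let $\Omega$ be the law of the amplitudes under which each block has exactly one exceptional amplitude, at an independent uniform position. Its divergence from the true amplitude law is
$$\lceil N/k\rceil\ln\frac{1/k}{k^{-p}(1-k^{-p})^{k-1}}\le(N/k+1)\,p\ln k.\tag{10}$$

Under $\Omega$, the vector $\mathbf c=(c_j)$ satisfies
$$\mathbb E[\mathbf c\mathbf c^\top]\preceq\frac\lambda rI,\qquad \mathbb E\big[c_j^2\,\mathbf c_{<j}\mathbf c_{<j}^\top\big]\preceq\frac{\lambda^2}{r^2}I.\tag{11}$$
To check this, work in units of $\alpha/\sqrt r$. Each block has mean zero and covariance $kI-\mathbf 1\mathbf 1^\top$, which gives the first bound. The second matrix is block diagonal, and each earlier block contributes at most $k(k-1)I$. Within the block of $j$, the event that $j$ is exceptional contributes at most $(k-1)^2I$, and its complement contributes at most $kI$. Their sum is at most $k^2I$.

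*Hiding the outliers.* Group the blocks into segments of length $b=k\lfloor r/(2\lambda k)\rfloor$, where the last segment may be shorter. By (8), $r/(4\lambda)\le b\le r/(2\lambda)$, and $\sum_jc_j^2\le1/2$ on each segment.

Fix a segment and its starting state. Under $Q$, the state $M_j$ does not depend on $\mathbf c$, and $I(Z_{\le j};M_j)\le s$. Apply (5) to the law of $Z_{\le j}$ given $M_j$, with the directions $\mathbf c_{\le j}/\sqrt{\theta_j}$. For every weight $w(\mathbf c)\ge0$,
$$\mathbb E_\Omega[w\,\theta_jI_j]\le s\,\big\|\mathbb E_\Omega[w\,\mathbf c_{\le j}\mathbf c_{\le j}^\top]\big\| .$$
By (11), the $\Omega$-average of the bound in Lemma 8 is therefore at most
$$5\lambda s/r+4b\lambda^2s/r^2\le7\lambda r/K .$$

There are at most $4N\lambda/r+1$ segments. Extend $Q$ by drawing $V\sim\gamma$ and $\mathbf c\sim\Omega$ independently of the stream. Apply the chain rule to $\mathbf c$, $V$ and the states at the ends of the segments. Under the extended $Q$, each starting state is independent of $(\mathbf c,V)$, so the preceding bound applies to every segment. Add (10), use data processing, and average over the tape and the positions. By (8), the left side of (9) is at most
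$$\Big(\frac{n\pi}k+1\Big)p\ln k+\frac{28n\pi\lambda^2}K+\frac{7\lambda r}K\le2p\ell L'+231L'\le\frac L4 .$$

*Conclusion.* Let
$$\mathcal E=\{\|V\|\le2\sqrt r,\ \|\hat\mu-\mu_V\|>\Delta'/10\}.$$
Under $Q_{\hat\mu}\otimes\gamma$, the output is independent of $V$. Every ball of radius $\sqrt r/10$ has Gaussian measure at most $(e/100)^{r/2}<1/4$, and $\mathbb P(\|V\|>2\sqrt r)\le1/4$. So $\mathcal E$ has probability at least $1/2$ under this law. By (9) and data processing,
$$\tfrac12\ln\frac1{P(\mathcal E)}-\ln2\le\frac L4 .$$
Since $L\ge500p\ell L'\ge1000$, this gives $P(\mathcal E)>e^{-L}$. Hence, for some $V$ with $\|V\|\le2\sqrt r$, the error exceeds $\Delta/(20C_p)$ with probability greater than $e^{-L}$. ∎

## References

- B. Bercu and A. Touati. Exponential inequalities for self-normalized martingales with applications. *Ann. Appl. Probab.*, 2008.
- E. Carlen and D. Cordero-Erausquin. Subadditivity of the entropy and its relation to Brascamp–Lieb type inequalities. *Geom. Funct. Anal.*, 2009.
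- O. Catoni and I. Giulini. Dimension-free PAC-Bayesian bounds for the estimation of the mean of a random vector. arXiv:1802.04308, 2018.
- B. Chugg, H. Wang, and A. Ramdas. Time-uniform confidence spheres for means of random vectors. arXiv:2311.08168, 2023.
- K. Clarkson and D. Woodruff. Numerical linear algebra in the streaming model. *STOC*, 2009.
- Y. Dagan, G. Kur, and O. Shamir. Space lower bounds for linear prediction in the streaming model. *COLT*, 2019.
- A. Das, D. Nagaraj, S. Pal, A. Suggala, and P. Varshney. Near-optimal streaming heavy-tailed statistical estimation with clipped SGD. *NeurIPS*, 2024.
- J. Depersin and G. Lecué. Robust sub-Gaussian estimation of a mean vector in nearly linear time. *Ann. Statist.*, 2022.
- I. Diakonikolas, D. Kane, and J. Nelson. Bounded independence fools degree-2 threshold functions. *FOCS*, 2010.
- I. Diakonikolas, D. Kane, and A. Pensia. Outlier robust mean estimation with subgaussian rates via stability. *NeurIPS*, 2020.
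- I. Diakonikolas, D. Kane, A. Pensia, and T. Pittas. Streaming algorithms for high-dimensional robust statistics. *ICML*, 2022.
- S. Garg, J. Hastings, C. Pabbaraju, and V. Sharan. A unified approach to memory-sample tradeoffs for detecting planted structures. arXiv:2603.00770, 2026.
- I. Gyöngy. Mimicking the one-dimensional marginal distributions of processes having an Itô differential. *Probab. Theory Related Fields*, 1986.
- S. Hopkins. Mean estimation with sub-Gaussian rates in polynomial time. *Ann. Statist.*, 2020.
- R. Kallman and G.-C. Rota. On the inequality $\|f'\|^2\le4\|f\|\|f''\|$. *Inequalities II*, 1970.
- W. Kong and G. Valiant. Spectrum estimation from samples. *Ann. Statist.*, 2017.
- J. Lehec. Representation formula for the entropy and functional inequalities. *Ann. Inst. H. Poincaré Probab. Statist.*, 2013.
- G. Lugosi and S. Mendelson. Sub-Gaussian estimators of the mean of a random vector. *Ann. Statist.*, 2019.
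- E. Price and Z. Xun. Spectral guarantees for adversarial streaming PCA. *FOCS*, 2024.
- J. Schalkwijk and T. Kailath. A coding scheme for additive noise channels with feedback, I. *IEEE Trans. Inform. Theory*, 1966.
- Y. Seldin, N. Cesa-Bianchi, P. Auer, F. Laviolette, and J. Shawe-Taylor. PAC-Bayes-Bernstein inequality for martingales and its application to multiarmed bandits. *JMLR Workshop Conf. Proc.*, 2012.
- M. Talagrand. Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.*, 1996.
- C.-P. Tsai, A. Prasad, S. Balakrishnan, and P. Ravikumar. Heavy-tailed streaming statistical estimation. *AISTATS*, 2022.
- Z. Wu, Z. Wang, and M. Deng. The cost of working memory in streaming mean estimation. arXiv:2610.39540, 2026.
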